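# The Influence of Remembered Choices in Multi-Agent Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

In the voter model, agents reach agreement by copying random neighbours, and each opinion wins with probability equal to the influence of its initial holders. How much faster can memory make this process if those probabilities are to be kept? Copying independently from past states, as in the memory consensus protocol of Kohan Marzagão et al., needs at least $n-1$ expected rounds from the worst initial configuration on every regular graph with $n$ agents. We show that this barrier can be broken if agents also remember *whom they copied*.

In our *replay* protocol, anonymous agents that count rounds repeat a random list of neighbours. They never inspect opinions and exchange nothing else. On every strongly connected weighted graph, with suitably tuned parameters, consensus takes $O(\sqrt{t_{\rm mix}t_{\rm meet}}\log^2n+t_{\rm mix}\log(1/\varepsilon))$ expected rounds, where $t_{\rm mix}$ and $t_{\rm meet}$ are the mixing and meeting times of the lazy random walk. The winning probabilities change by at most $\varepsilon$, and not at all on vertex-transitive graphs. Tuning can be avoided at the cost of a factor $\varepsilon^{-2}\,\mathrm{polylog}(nt_{\rm mix})$. As a function of $t_{\rm mix}$ and $t_{\rm meet}$, the geometric mean is optimal up to logarithmic factors among all anonymous copying protocols. On the clique, the optimum in this class is $\Theta(\sqrt n)$.

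## 1 Introduction

Copying is the simplest way for a group to make a decision. Each agent holds an opinion, or *colour*, and in every round adopts the colour of a random neighbour. This protocol, the voter model, needs no identifiers and no messages, and it works for any number of colours. Its outcome is proportionate: a colour wins with probability equal to the total influence of the agents that held it at the start (Hassin and Peleg 2001; Cooper and Rivera 2016).

Its weakness is speed. Traced backwards in time, the origin of an agent's colour performs a random walk. Two agents are certain to agree only when their walks have been at the same node *at the same time*. Even on a clique with $n$ agents, this takes order $n$ rounds.

Kohan Marzagão et al. (2021) proposed letting agents copy past states. They proved that this removes deadlocks and preserves the winning probabilities. Their experiments showed faster consensus on graphs close to bipartite, but not on cliques, and they left the theory of convergence times open. A short variance argument (Proposition 1) shows that no depth of memory in their framework gives sublinear time on a regular graph while keeping the winning probabilities.

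This paper asks whether that limit applies to all copying with memory. It does not. Suppose that each agent remembers a list of its random choices and goes through the list repeatedly. Two backward walks that visit one node at the same point of its list then follow the same route, even if the visits are far apart in time. A few agents that hold on to an old colour allow the later walk to catch up. Visits at different times are much more common than simultaneous ones, and the birthday paradox yields a square-root gain.

Write $t_{\rm mix}$ and $t_{\rm meet}$ for the mixing and meeting times of the lazy random walk. The lazy voter model needs at least $t_{\rm meet}$ expected rounds. Our contributions are as follows.

1. On every strongly connected weighted graph, a tuned replay protocol reaches consensus in $O(\sqrt{t_{\rm mix}t_{\rm meet}}\log^2n+t_{\rm mix}\log(1/\varepsilon))$ expected rounds, with winning probabilities within $\varepsilon$ of those of the voter model (Theorem 1). For $\varepsilon=1/n$, this is $\sqrt n\,\mathrm{polylog}\,n$ whenever the mixing time is polylogarithmic.
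2. For each $\varepsilon$, a single protocol with no knowledge of the graph has error at most $\varepsilon$ on all these graphs. It takes $\varepsilon^{-2}\sqrt{t_{\rm mix}t_{\rm meet}}\,\mathrm{polylog}(nt_{\rm mix})$ expected rounds (Theorem 2).
3. Every anonymous protocol whose choices ignore the colours needs $\Omega(\sqrt n)$ rounds on every vertex-transitive graph, whatever memory it uses. It needs $\Omega(\sqrt{t_{\rm mix}t_{\rm meet}}/\log^{3/2}n)$ rounds on a family of graphs with $t_{\rm meet}=\Theta(n)$ and mixing times ranging from polylogarithmic to linear (Theorem 3).
4. On the clique, remembering one neighbour suffices for $O(\sqrt n)$ rounds, with exactly the voter model's winning probabilities (Theorem 4).

## 2 Background and Main Definitions

We first recall the existing protocols and then define the wider class studied here. Constants in asymptotic notation are absolute unless stated otherwise, and we have not optimised them.

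### 2.1 Memoryless and Memory Consensus Protocols

Let $G=(V,E)$ be a strongly connected directed graph with $n\ge2$ nodes. Its positive edge weights form a stochastic matrix $H$. The stationary distribution $\mu$ of $H$ gives the **influence** of each agent. Undirected graphs are given equal weights at each node, so $\mu$ is uniform on regular graphs. Automorphisms are required to preserve weights.

In the **memoryless protocol**, in each round every agent $v$ independently copies an agent drawn from $H(v,\cdot)$. Its lazy version uses $P=(I+H)/2$, which also has stationary distribution $\mu$. A *walk* always means a Markov chain with transition matrix $P$. Put
$$d(t)=\max_x\|P^t(x,\cdot)-\mu\|_{\rm TV},\qquad t_{\rm mix}=\min\{t:d(t)\le1/4\}.$$
Let $t_{\rm meet}$ be the expected time until two independent walks occupy the same node, maximised over their starting nodes. The function $d$ is nonincreasing, and
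$$d(j\,t_{\rm mix})\le2^{-j},\qquad t_{\rm mix}/4\le t_{\rm meet}\le4n\,t_{\rm mix}.\tag{1}$$
The first inequality is standard (Levin and Peres 2017, Section 4.5). The second follows from the coupling inequality and Markov's inequality. For the third, the laws of two walks at time $t_{\rm mix}$ overlap in mass at least $1/2$, so by Cauchy–Schwarz the walks then coincide with probability at least $1/(4n)$.

A process reaches **consensus** at the first round $\tau$ at which all agents have one colour and, given the history of colours, almost surely keep it. Its **duration** $T$ is the maximum of $\mathbb E\tau$ over initial configurations.

In all our protocols, the choice of what to copy is independent of the colours. Suppose that consensus is reached almost surely, and let $\nu(v)$ be the probability that the colour of $v$ wins when all initial colours are distinct. From any configuration, a colour then wins with probability equal to the $\nu$-mass of its initial holders. We call the protocol **$\varepsilon$-fair** if $\|\nu-\mu\|_{\rm TV}\le\varepsilon$, and **fair** if $\nu=\mu$.

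We use the **memory protocol** of Kohan Marzagão et al. (2021) in its most general form. Each agent has a fixed distribution on pairs $(u,i)\in V\times\{0,\dots,m\}$. In every round it independently draws a pair and copies the colour that $u$ had $i$ rounds before the current configuration. Missing history is taken to equal the initial configuration. As those authors observe, this is a memoryless process on a *memory graph* with nodes $(v,i)$, in which $(v,i)$ copies $(v,i-1)$ for $i\ge1$.

**Proposition 1 (The Limit of Remembering States).** *Every memory protocol that reaches consensus almost surely has $T\ge\|\nu\|_2^{-2}-1$. On a regular graph, $T\ge n-1$ if the protocol is fair, and $T\ge n/9-1$ if it is $n^{-1/2}$-fair.*

*Proof.* We use the usual variance argument. Let $\bar\mu$ be a stationary distribution of the memory graph. With colours red and blue, the $\bar\mu$-mass $M_t$ of the red nodes is a martingale. Nodes update independently, so its increments have conditional variance at most $\|\bar\mu\|_2^2/4$. All layers hold the winning colour at time $\tau+m$, and that colour is known at time $\tau$. Hence $M_\tau$ is the indicator that red wins.

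Colouring only $v$ red gives $\nu(v)=\sum_i\bar\mu(v,i)$, so $\|\bar\mu\|_2\le\|\nu\|_2$. Colouring the agents by independent fair coins gives
$$\tfrac14(1-\|\nu\|_2^2)=\mathbb E[M_0(1-M_0)]=\mathbb E(M_\tau-M_0)^2\le\tfrac14\|\nu\|_2^2\,\mathbb E\tau .$$
Finally, $\varepsilon$-fairness implies $\|\nu\|_2\le\|\mu\|_2+2\varepsilon$. ∎

### 2.2 Replay Consensus Protocol

We now let an agent's choices in different rounds depend on each other.

**Definition 1 (Copying Protocol).** A *plan* for agent $v$ is a sequence $(u_t,s_t)_{t\ge1}$, where $u_t$ is $v$ or an out-neighbour of $v$, and $0\le s_t<t$. In round $t$, agent $v$ takes the colour that $u_t$ had at the end of round $s_t$.

In a **copying protocol**, agents draw their plans independently of each other and of the colours. They are anonymous: each numbers its out-edges uniformly at random and draws a plan in terms of these numbers. The law of this plan is the same function of the list of edge weights for every agent. The function may be tuned to $G$.

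This class allows unlimited memory. It contains the memoryless protocol, and the memory protocols in which agents sample from $H$ with a common distribution of delays. Our protocols are built from the following phases, each using fresh randomness.

**Definition 2 (Phases).**

- $\mathrm{Plain}(t)$ consists of $t$ rounds of the lazy memoryless protocol.
- $\mathrm{Replay}(\ell,k)$ uses lists of length $q=2\ell$. Each agent $v$ draws independent samples $f_0(v),\dots,f_{q-1}(v)$ from $P(v,\cdot)$, and independently becomes an **anchor** with probability $1/(2k)$. There follow $3k$ passes of $q+1$ rounds. In the first $q$ rounds of each pass, $v$ copies the current colours of $f_{q-1}(v),\dots,f_0(v)$, in that order. In the last round, anchors return to the colour they had at the start of the phase, and other agents keep their colour.
- $\mathrm{Average}(t)$ consists of $t$ rounds. In the $j$th, each agent independently returns, with probability $1/j$, to the colour it had at the start of the phase. Otherwise it makes a lazy memoryless step.

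**Example 1.** To see the mechanism, take lists of length one. Suppose that $x$ always copies $u$, that $u$ and $y$ always copy $w$, and that $w$ always copies an anchor $z$. The backward paths from $x$ and $y$ are $x,u,w,z$ and $y,w,z$. They visit $w$ at different times, yet both agents end with the colour of $z$. Had $w$ chosen afresh in each round, the common visit would not have tied the paths together.

## 3 Framework and Theoretical Results for Replay

Reusing choices creates two difficulties. A backward path may run into itself and become trapped in a cycle. Also, the path is no longer a random walk, so the winning probabilities may change. We organise the analysis around four questions.

- **Q1. Merging:** Do two backward paths find each other before they are trapped?
- **Q2. Duration and Who Wins:** How long does consensus take, and how fair is it?
- **Q3. Unknown Graphs:** Must the protocol be tuned to the graph?
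- **Q4. Optimality:** Can another copying protocol do better?

This section answers the first three, and Section 4 answers the last.

### 3.1 A Framework to Study Replay Processes

Following the plans backwards from an agent at a given round produces its **lineage**. A *block* is a finite sequence of phases. Its **ancestor map** $\Phi:V\to V$ sends an agent at the end of the block to the position of its lineage at the start. Its *kernel* is $Q(x,y)=\mathbb P(\Phi(x)=y)$. The block is **$c$-merging** if $\mathbb P(\Phi(x)=\Phi(y))\ge c$ for all $x,y$.

**Lemma 1.** *Let a copying protocol consist of independent blocks with kernels $Q_1,Q_2,\dots$, none of which refers to a round before its own start. Suppose that infinitely many of them are $c$-merging, where $c>0$.*

*(a) Consensus is reached by the end of the $R$th $c$-merging block with probability at least $1-n(1-c)^R$.*

*(b) We have $\nu=\lim_{J\to\infty}\mu Q_J\cdots Q_1$.*

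*(c) If $G$ is vertex-transitive, the protocol is fair.*

*Proof.* After block $J$, agent $x$ has the initial colour of $\Phi_1\circ\cdots\circ\Phi_J(x)$. Reveal $\Phi_J,\Phi_{J-1},\dots$ in turn. Each $c$-merging block joins two given lineages with conditional probability at least $c$, and joined lineages stay together. Agreement at the end of a block is permanent. A union bound over the $n-1$ pairs containing a fixed agent proves (a).

If $x\sim\mu$, its ancestor has law $\mu Q_J\cdots Q_1$. With probability tending to one, this ancestor is the agent whose colour wins, which proves (b).

In (c), each $Q_j$ is invariant under automorphisms. Its column sums are therefore equal, so it preserves the uniform distribution $\mu$. ∎

The kernel of $\mathrm{Plain}(t)$ is $P^t$. The kernel $A_t$ of $\mathrm{Average}(t)$ satisfies $A_1=I$ and $A_j=\frac1jI+\frac{j-1}jPA_{j-1}$. Hence $A_t=\frac1t\sum_{i<t}P^i$.

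For $\mathrm{Replay}(\ell,k)$, define the **orbit** of $x$ by $x_0=x$ and $x_{t+1}=f_{t\bmod q}(x_t)$. The ancestor of $x$ is the first anchor among $x_0,x_q,\dots,x_{(3k-1)q}$, or $x_{3kq}$ if there is none.

We compare orbits with walks using stacks, as in Wilson (1996). A path $(z_t)$ *visits the slot* $(z_t,\,t\bmod q)$ at time $t$. Give each slot $(v,i)$ an infinite stack of independent samples from $P(v,\cdot)$, with $f_i(v)$ on top. Generate a path by repeatedly removing the top entry at its current slot and moving to that node. Two facts follow.

- Paths generated one after another, for fixed numbers of steps and from independent starting points, are independent walks. Indeed, every step reads a new sample.
- Each path agrees with the orbit of its starting point up to and including its first visit to a slot that has already been used.

### 3.2 Results on Merging

Throughout this subsection, $\ell$ is the least power of two that is at least $50\,t_{\rm mix}\lceil\log_2n\rceil$. By (1),
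$$\delta:=d(\ell)\le n^{-50}.$$
A *segment* is a sequence of $\ell$ nodes. Two segments *collide* if they have the same node in some position. Let $A,B$ be independent segments of stationary walks, and let $\beta$ be the probability that they collide. Then
$$\beta\ge1/n,\qquad 1/\beta\le4t_{\rm meet}/\ell+2.\tag{2}$$
For the first bound, $A$ and $B$ start at the same node with probability $\|\mu\|_2^2\ge1/n$. For the second, two stationary walks meet by time $2t_{\rm meet}$ with probability at least $1/2$, and that interval is covered by at most $2t_{\rm meet}/\ell+1$ segments.

The birthday paradox suggests that a collision should appear among about $\beta^{-1/2}$ segments. This would fail if most collisions involved a very rare type of segment. The next lemma excludes that possibility, without assuming reversibility.

**Lemma 2.** *There is a symmetric function $Z$ on pairs of segments, with values in $[0,4]$, that vanishes unless the segments collide and satisfies*
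$$\beta/2\le\mathbb EZ(A,B)\le\beta,\qquad\mathbb EZ(A,B)^2\le2\beta,\qquad\mathbb Ez(A)^2\le2\beta^{3/2},$$
*where $z(\alpha)=\mathbb EZ(\alpha,B)$.*

*Proof.* For $0\le t<\ell$, let $w_t(v)$ be the probability that two independent walks from $v$ meet at none of the times $1,\dots,\ell-1-t$. Put
$$W(\alpha,\alpha')=\sum_{t<\ell}\sum_{v\in V}w_t(v)\,\mathbf 1\{\alpha_t=v\}\,\mathbf 1\{\alpha'_t=v\}.$$
Write $W(A,B)=\sum_t\xi_t$, where $\xi_t$ is the contribution of time $t$. Given both walks up to time $t$, the variable $\xi_t$ is the probability that $t$ is their last meeting time in the segment. Therefore $\mathbb EW=\beta$. Likewise, given a history up to time $s$ that ends in a meeting, $\sum_{t\ge s}\xi_t$ has expectation one. Thus
$$\mathbb EW^2\le2\sum_s\mathbb E\Big[\xi_s\sum_{t\ge s}\xi_t\Big]=2\beta .$$

Regard $W$ as an integral operator on $L^2$ of the law of $A$. Its definition shows that it is positive semidefinite. Its operator norm is at most its Hilbert–Schmidt norm, which is at most $\sqrt{2\beta}$. Consequently,
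$$\|W\mathbf 1\|^2\le\|W\|\,\langle\mathbf 1,W\mathbf 1\rangle\le\sqrt2\,\beta^{3/2}.$$
Take $Z=W\mathbf 1\{W\le4\}$. The upper bounds follow from $0\le Z\le W$, and $\mathbb EZ\ge\beta-\mathbb EW^2/4\ge\beta/2$. ∎

We can now answer Q1.

**Proposition 2 (Replay Merges Lineages).** *Let $k\ge1$ and suppose that $\theta=k\sqrt\beta\le10^{-4}$. Two agents $x,y$ drawn independently from $\mu$ have the same ancestor under $\mathrm{Replay}(\ell,k)$ with probability at least $\theta^2/324$.*

*Proof.* Using the stacks, run a walk $X$ from $x$ for $2kq$ steps, and then a walk $Y$ from $y$ for $kq$ steps. These are independent stationary walks. They use slots at the times in $[0,2kq)$ and $[0,kq)$, respectively.

*Step 1: counting collisions.* For $0\le i<k$, let $A^i=(X_{iq},\dots,X_{iq+\ell-1})$, and define $B^i$ from $Y$ in the same way. Put
$$S=\sum_{i,j<k}Z(A^i,B^j).$$
If $S>0$, the walks visit a common slot at times before $kq$. By stationarity, $\mathbb ES\ge\theta^2/2$.

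Successive segments $A^i$ are more than $\ell$ steps apart, and so are successive $B^j$. The joint law of all $2k$ segments is therefore within $2k\delta$, in total variation, of that of independent segments. Both $S$ and $\mathbb E[S\mid X]=k\sum_iz(A^i)$ are at most $4k^2$. Treating the segments as independent thus changes their second moments by at most $32k^5\delta$. This is at most $\theta^3$, because $k\le\theta\sqrt n$.

Expand the squares and group the terms by the number of shared segments. Lemma 2 gives
$$\mathbb ES^2\le k^4\beta^2+4k^3\beta^{3/2}+2k^2\beta+\theta^3\le3\theta^2,$$
$$\mathbb E\big(\mathbb E[S\mid X]^2\big)\le k^4\beta^2+2k^3\beta^{3/2}+\theta^3\le4\theta^3.$$
The second bound also holds with $Y$ in place of $X$. By Cauchy–Schwarz, every $[0,1]$-valued function $g$ of one walk alone satisfies
$$\mathbb E[Sg]\le2\theta^{3/2}\sqrt{\mathbb Eg}.\tag{3}$$

*Step 2: excluding traps.* Consider three bad events:

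- $E_1$: the walk $X$ repeats a slot during $[0,2kq)$;
- $E_2$: the walk $Y$ repeats a slot during $[0,kq)$;
- $E_3$: a slot visited by $X$ during $[kq,2kq)$ is visited by $Y$ during $[0,kq)$.

Cut each walk into consecutive segments. A repeated slot gives a collision between two segments whose indices have the same parity. Such segments are more than $\ell$ steps apart, so they collide with probability at most $\beta+\delta\le2\beta$. There are at most $4k^2$ such pairs for $X$ and $k^2$ for $Y$. Hence $\mathbb P(E_1)\le8\theta^2$ and $\mathbb P(E_2)\le2\theta^2$.

Let $h(Y)$ be the conditional probability, given $Y$, that $E_3$ would occur if $X$ were replaced by a new independent stationary walk. A union bound gives $\mathbb Eh\le2k^2\beta=2\theta^2$. The variable $S$ is determined by $Y$ and by $X$ before time $kq-\ell$. Given this information, $E_3$ has probability at most $g(Y)=\min\{1,h(Y)+\delta\}$. Since $\delta\le\beta\le\theta^2$, we have $\mathbb Eg\le3\theta^2$.

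Three applications of (3) now yield
$$\mathbb E[S\,\mathbf 1_{E_1\cup E_2\cup E_3}]\le2(\sqrt8+\sqrt2+\sqrt3)\,\theta^{5/2}\le0.12\,\theta^2 .$$
Let $\mathcal G$ be the event that $S>0$ and no bad event occurs. Then $\mathbb E[S\mathbf 1_{\mathcal G}]\ge\theta^2/3$, and Cauchy–Schwarz gives
$$\mathbb P(\mathcal G)\ge\frac{(\theta^2/3)^2}{3\theta^2}=\frac{\theta^2}{27}.$$

*Step 3: reaching an anchor.* On $\mathcal G$, the orbit of $x$ equals $X$ up to time $2kq$. Let $t'<kq$ be the first time at which $Y$ visits a slot used by $X$, say at time $t$. Since $E_3$ fails, $t<kq$. Since $E_2$ fails, the orbit of $y$ equals $Y$ up to time $t'$. From then on it follows the orbit of $x$, that is, $y_{t'+s}=x_{t+s}$ for all $s\ge0$. In particular, $y_{j_0q}=x_{i_0q}$, where $j_0=\lceil t'/q\rceil\le k$ and $i_0=\lceil t/q\rceil\le k$.

Consider the sets
$$U_0=\{x_{iq}:i<k\}\cup\{y_{jq}:j<j_0\},\qquad U_1=\{x_{iq}:k\le i<2k\}.$$
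We have $|U_0|\le2k$. The failure of $E_1$ and the minimality of $t'$ show that $|U_1|=k$ and that the two sets are disjoint. Anchors are chosen independently of the stacks. So, given the walks, the probability that $U_0$ contains no anchor and $U_1$ contains at least one is at least
$$\Big(1-\frac1{2k}\Big)^{2k}\Big(1-\Big(1-\frac1{2k}\Big)^k\Big)\ge\frac14\cdot\frac13 .$$
In that case both lineages stop at the first anchor of $U_1$ along the orbit. The lineage of $x$ reaches it in fewer than $2k$ passes, and that of $y$ in fewer than $3k$. ∎

**Corollary 1.** *There is a power of two $k\le\sqrt n$, with $k\ell=O(\sqrt{t_{\rm mix}t_{\rm meet}}\log n)$, such that $\mathrm{Replay}(\ell,k)$ followed by $\mathrm{Plain}(2\ell)$ is $c_0$-merging, where $c_0=10^{-12}$.*

*Proof.* Let $k$ be the largest power of two with $k\sqrt\beta\le10^{-4}$, or $k=1$ if there is none. In both cases $k\le\beta^{-1/2}\le\sqrt n$. By (1) and (2),
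$$k\ell\le\sqrt{4\ell\,t_{\rm meet}+2\ell^2}=O(\sqrt{t_{\rm mix}t_{\rm meet}}\log n).$$

Lineages traverse the plain phase first, moving as independent walks until they meet. If $\sqrt\beta>10^{-4}$, they meet in its second half with probability at least $\beta-2\delta\ge c_0$.

Otherwise $\theta>10^{-4}/2$. Let $\psi(u,v)$ be the probability that the replay phase merges $u$ and $v$. As $\psi(u,u)=1$, letting the two walks remain independent after they meet can only decrease the expectation of $\psi$ at their endpoints. Those endpoints then have a law within $2\delta$ of $\mu\otimes\mu$. By Proposition 2, the merging probability is at least $\theta^2/324-2\delta\ge c_0$. ∎

### 3.3 Results on Duration and Probabilities of Consensus

Replay may favour some agents over others. However, which agent is favoured hardly matters if the colours have been mixed beforehand. This settles Q2.

**Theorem 1.** *For every strongly connected weighted graph and every $\varepsilon\in(0,1/2]$, there is an $\varepsilon$-fair copying protocol with*
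$$T=O\Big(\sqrt{t_{\rm mix}\,t_{\rm meet}}\,\log^2n+t_{\rm mix}\log\frac1\varepsilon\Big).$$
*The protocol is tuned to the graph through three integers. Each agent stores $O(t_{\rm mix}\log n)$ choices of neighbour, one past colour, one bit and a round counter. On vertex-transitive graphs the protocol is fair, and the second term can be omitted.*

*Proof.* Take $\ell$ and $k$ from Corollary 1, and put $t_0=t_{\rm mix}\lceil\log_2(1/\varepsilon)\rceil$. Run $\mathrm{Plain}(t_0)$ once, and then repeat the block of Corollary 1. By Lemma 1(a), the expected number of repetitions is $O(\log n)$, and each takes $O(k\ell)$ rounds.

The first kernel is $Q_1=P^{t_0}$. By (1), it sends every distribution to within $\varepsilon$ of $\mu$, so Lemma 1(b) gives $\varepsilon$-fairness. On a vertex-transitive graph, Lemma 1(c) gives fairness even with $t_0=0$. ∎

We turn to Q3. Agents can try all values of $\ell$ and $k$, but without knowing $t_{\rm mix}$ they cannot wait for the colours to mix. We therefore need a bound on the bias of replay that does not involve mixing.

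**Lemma 3 (Bias of Replay).** *Let $\ell,k\ge1$ be arbitrary, put $L=6k\ell$, and let $t\ge L$. The kernel $Q$ of the block consisting of $\mathrm{Average}(t)$, $\mathrm{Replay}(\ell,k)$ and $\mathrm{Plain}(2\ell)$, in that order, satisfies*
$$\|\mu Q-\mu\|_{\rm TV}\le4\sqrt{L/t}.$$

*Proof.* The plain phase preserves $\mu$. So let $x\sim\mu$, let $x'$ be its ancestor under the replay phase, and fix $U\subseteq V$. Then $\mu Q(U)=\mathbb E\varphi(x')$, where $\varphi=A_t\mathbf 1_U$.

Generate a stationary walk $X$ from $x$ using the stacks. The orbit of $x$ follows $X$ until a slot repeats, and afterwards visits only slots that it has already seen. Hence $x'\in\{X_0,\dots,X_L\}$. Since $\mathbb E\varphi(X_0)=\mu(U)$,
$$|\mu Q(U)-\mu(U)|\le\mathbb E\max_{j\le L}|\varphi(X_j)-\varphi(X_0)|.$$

We have $0\le\varphi\le1$ and $|P\varphi-\varphi|\le1/t$. The martingale $M_j=\sum_{i<j}\big(\varphi(X_{i+1})-P\varphi(X_i)\big)$ therefore satisfies
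$$\mathbb EM_L^2=L\sum_v\mu(v)\big(\varphi(v)^2-(P\varphi(v))^2\big)\le2L/t.$$
Moreover, $\varphi(X_j)-\varphi(X_0)$ differs from $M_j$ by at most $L/t$. By Doob's inequality, the expected maximum is at most $2\sqrt{2L/t}+L/t\le4\sqrt{L/t}$. ∎

**Theorem 2.** *For every $\varepsilon\in(0,1/2]$ there is a single copying protocol that, on every strongly connected weighted graph, is $\varepsilon$-fair and has*
$$T=O\big(\varepsilon^{-2}\sqrt{t_{\rm mix}\,t_{\rm meet}}\,\log^{19}(n\,t_{\rm mix})\big).$$

*Proof.* For each triple $(i,j,r)$ of positive integers, form the block of Lemma 3 with
$$\ell=2^i,\qquad k=2^{j-1},\qquad t=\lceil400L\,(ijr)^4/\varepsilon^2\rceil .$$
Its length is $O(\varepsilon^{-2}k\ell\,(ijr)^4)$. Define its *key* to be its length multiplied by $(ijr)^2$. Run all the blocks once, in order of increasing key, breaking ties lexicographically. This schedule does not depend on the graph.

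We have $\sum_{i,j,r}(ijr)^{-2}=(\pi^2/6)^3<5$. The blocks with key at most $\kappa$ thus have total length at most $5\kappa$. In particular, block $(i,j,r)$ ends by round $O(\varepsilon^{-2}k\ell\,(ijr)^6)$.

Given $G$, fix the pair $(i,j)$ corresponding to Corollary 1. Both $i$ and $j$ are $O(\log(nt_{\rm mix}))$. The blocks $(i,j,1),(i,j,2),\dots$ occur in this order. Each is $c_0$-merging, since the averaging phase cannot separate lineages. Let $R$ be the first $r$ for which consensus holds at the end of block $(i,j,r)$. Lemma 1(a) gives $\mathbb ER^6=O(\log^6n)$. Together with the bound on $k\ell$, this proves the bound on $T$.

By Lemma 3, block $(i,j,r)$ moves $\mu$ by at most $\varepsilon/(5(ijr)^2)$. Stochastic matrices contract total variation, so
$$\|\mu Q_J\cdots Q_1-\mu\|_{\rm TV}\le\sum_{h\le J}\|\mu Q_h-\mu\|_{\rm TV}\le\varepsilon$$
for every $J$. Lemma 1(b) completes the proof. ∎

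## 4 Optimality of the Duration of Processes

We now answer Q4. The lower bounds hold for all copying protocols, including unfair ones and those tuned to the graph, and they use only two colours.

**Lemma 4.** *Suppose that $V$ is partitioned into $N$ classes, which a group of automorphisms of $G$ permutes transitively. Fix a copying protocol and a round $t$. If the lineage of a uniformly random agent at round $t$ visits at most $\sqrt N/2$ classes in expectation, then $T\ge3(t+1)/8$.*

*Proof.* Let $x,y$ be independent uniform agents, and let $\omega,\omega'$ be independent collections of plans. Let $D$ be the set of agents visited by the lineage of $x$ under $\omega$, and define $D'$ likewise for $y$ under $\omega'$. By symmetry, each class meets $D$ with probability at most $1/(2\sqrt N)$, and the same holds for $D'$. Hence $\mathbb P(D\cap D'\ne\emptyset)\le1/4$.

Define $\omega''$ to equal $\omega$ on $D$ and $\omega'$ elsewhere. The event $\{D=U\}$ depends only on the plans of the agents in $U$, so $\omega''$ has the same law as $\omega$, also conditionally on $x$ and $y$. If $D$ and $D'$ are disjoint, both lineages are unchanged under $\omega''$. Thus $x$ and $y$ have different ancestors with probability at least $3/4$.

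With initial colours given by independent fair coins, they then disagree at round $t$ with probability at least $3/8$. So $\mathbb P(\tau>t)\ge3/8$. ∎

For $a\ge r\ge4$, let $G_{a,r}$ be the Cartesian product of a clique of size $a$ with the $r$-dimensional hypercube. It has $n=a2^r$ nodes, grouped into $2^r$ cliques. Each node has degree $\Delta=a-1+r$, and $r$ of its edges, called *external*, leave its clique.

**Theorem 3.**

*(a) On every vertex-transitive graph, every copying protocol has $T\ge\frac38\lfloor\sqrt n/2\rfloor$.*

*(b) The graph $G_{a,r}$ has $t_{\rm meet}=\Theta(n)$, and its mixing time is $\Omega(a)$ and $O(a\log n)$. Every copying protocol on it has*
$$T\ge\frac{\sqrt{an}}{43\,r}=\Omega\Big(\frac{\sqrt{t_{\rm mix}\,t_{\rm meet}}}{\log^{3/2}n}\Big).$$

*Proof.* A lineage from round $t$ makes at most $t$ moves, and so visits at most $t+1$ agents. Part (a) is trivial for $n<4$. Otherwise it follows from Lemma 4 with singleton classes and $t+1=\lfloor\sqrt n/2\rfloor$.

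For (b), take the cliques as classes. Condition on the plans written in terms of edge numbers, and reveal the edge behind a number only when the lineage first uses it. If at most $\Delta/2$ edges at the current agent have been revealed, a newly revealed edge is external with probability at most $2r/\Delta$. Such moves reveal at most $2rt/\Delta$ external edges in expectation. At most $2t/\Delta$ agents ever have more than $\Delta/2$ edges revealed, and each of them has only $r$ external edges.

A new clique can be entered only through a newly revealed external edge. The expected number of cliques visited is therefore at most $1+4rt/\Delta$. For $t=\lfloor\Delta2^{r/2}/(16r)\rfloor$ this is at most $2^{r/2}/2$. Lemma 4 gives
$$T\ge\frac{3\Delta2^{r/2}}{128\,r}\ge\frac{\sqrt{an}}{43\,r}.$$

It remains to estimate the two times. We use the following standard facts for lazy walks on vertex-transitive undirected graphs (Levin and Peres 2017, Lemmas 10.2 and 12.17, Theorems 12.4 and 12.5). If $\gamma$ is the least nonzero eigenvalue of $I-P$, then
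$$(\gamma^{-1}-1)\ln2\le t_{\rm mix}\le\lceil\gamma^{-1}\ln(4n)\rceil.$$
The maximum expected hitting time $t_{\rm hit}$ is at most twice the sum of the reciprocals of the nonzero eigenvalues of $I-P$. Also, $t_{\rm meet}=\Theta(t_{\rm hit})$ (Kanade, Mallmann-Trenn, and Sauerwald 2019, Theorem 1.3).

Here the eigenvalues of $I-P$ are $j/\Delta$ and $(a+2j)/(2\Delta)$ for $0\le j\le r$, with multiplicities $\binom rj$ and $(a-1)\binom rj$. So $\gamma=1/\Delta$, which gives the bounds on $t_{\rm mix}$. The sum of reciprocals is at most $3\Delta2^r\le6n$, so $t_{\rm meet}=O(n)$. Finally, two stationary walks meet in a given round with probability $1/n$, so $t_{\rm meet}=\Omega(n)$. ∎

By varying $a$ and $r$, part (b) gives $t_{\rm mix}=n^{\alpha+o(1)}$ for every $\alpha\in[0,1]$. Across this range, the optimal duration on $G_{a,r}$ is $n^{(1+\alpha)/2+o(1)}$. On the clique, the logarithmic gap can be closed completely.

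**Theorem 4.** *On the clique there is a fair copying protocol with $T=O(\sqrt n)$, in which an agent remembers only one choice and a round counter. The optimal duration of a copying protocol on the clique is therefore $\Theta(\sqrt n)$.*

*Proof.* We may assume that $n$ exceeds a large constant, since otherwise the lazy memoryless protocol suffices. For $k\ge2$, define a phase of $2k$ rounds as follows. With probability $1/k$, agent $v$ is an anchor and sets $g(v)=v$. Otherwise it draws $g(v)$ uniformly from $V$. It copies $g(v)$ in every round, so the ancestor map is $g^{2k}$.

Put $\rho=k^2/n$, $c_1=1/128$, $C_1=1458$ and $\rho_0=c_1/C_1$. Assume that $\rho\le\rho_0$.

*Two distinct agents merge with probability at least $c_1\rho$.* Fix $1\le i,j\le k$ and $0\le h<k$. Consider the event that their orbits enter a common node after $i$ and $j$ steps and reach their first anchor $h$ steps later, with all nodes otherwise distinct. With $s=i+j+h\le3k$, its probability is
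$$(n-2)(n-3)\cdots(n-s)\,\Big(\frac{1-1/k}{n}\Big)^{s}\frac1k\ \ge\ \frac{1-9\rho}{64\,nk}\ \ge\ \frac1{128\,nk}.$$
These $k^3$ events are disjoint, and each implies a merge.

*Three distinct agents all merge with probability at most $C_1\rho^2$.* Reveal their orbits in turn, regarding the three starting nodes as seen. At most $6k$ values of $g$ are revealed, and at most $9k$ nodes are seen. To connect the three orbits, at least two uniform draws must land on nodes already seen. This has probability at most $\binom{6k}2(9k/n)^2\le C_1\rho^2$.

Now take a group of $p+1$ agents, where $p=\lfloor\rho_0/\rho\rfloor$, so that $\rho_0/2\le p\rho\le\rho_0$. By Bonferroni's inequality, each member merges with some other member with probability at least
$$c_1p\rho-\tfrac12C_1(p\rho)^2\ge c_1\rho_0/4=:2\eta.$$
The number of lineages lost is at least half the number of members that merge. The group therefore has at most $(1-\eta)(p+1)$ ancestors in expectation. Splitting any $N$ agents into such groups and a remainder shows that they have at most $(1-\eta)N+n/k^2$ ancestors in expectation.

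Choose $b>1$ with $(1-\eta)b^2=1-\eta/2$. Put $k_i=\lceil2b^i\rceil$, and let $I$ be the last index with $k_I^2\le\rho_0n$. Let all $n$ lineages traverse phases with parameters $k_1,\dots,k_I$, and let $N_i$ be the number left after $i$ phases. Then $u_i=b^{2i}\,\mathbb EN_i/n$ satisfies $u_0=1$ and $u_i\le(1-\eta/2)u_{i-1}+1$. Hence $u_I\le2/\eta$ and $\mathbb EN_I=O(1)$.

By the bound for pairs, each further phase with parameter $k_I$ multiplies the expectation of $N-1$ by at most $1-c_1k_I^2/n$. Since $k_I^2=\Theta(n)$, a constant number of these phases leaves a single lineage with probability at least $1/2$.

Lineages move backwards, so the protocol runs all these phases in the reverse order. This gives a block of $O(\sqrt n)$ rounds that produces consensus with probability at least $1/2$, and the protocol repeats that block. Fairness follows from Lemma 1(c), and the lower bound from Theorem 3(a). ∎

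Table 1 collects the consequences for four vertex-transitive families, on all of which our protocols are fair. On cycles, two-dimensional tori and binary trees, $t_{\rm meet}/t_{\rm mix}$ is at most logarithmic, and Theorem 1 gives no improvement.

| Topology | Lazy voter model | Any fair memory protocol | This paper | Any copying protocol |
|---|---|---|---|---|
| clique | $\Theta(n)$ | $\ge n-1$ | $O(\sqrt n)$ | $\Omega(\sqrt n)$ |
| hypercube | $\Theta(n)$ | $\ge n-1$ | $\tilde O(\sqrt n)$ | $\Omega(\sqrt n)$ |
| torus of fixed dimension $D\ge3$ | $\Theta(n)$ | $\ge n-1$ | $\tilde O(n^{1/2+1/D})$ | $\Omega(\sqrt n)$ |
| $G_{a,r}$ | $\Theta(n)$ | $\ge n-1$ | $\tilde O(\sqrt{an})$ | $\Omega(\sqrt{an}/\log n)$ |

*Table 1: Durations. The notation $\tilde O$ hides powers of $\log n$, and constants for the torus may depend on $D$. The voter durations, and the mixing and meeting times of the first three families, are from Kanade, Mallmann-Trenn, and Sauerwald (2019, Table 1 and Theorem 1.3).*

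## 5 Related Work

The duration of the voter model is usually studied through coalescing random walks (Hassin and Peleg 2001; Cooper et al. 2013). For lazy walks on undirected graphs, Oliveira and Peres (2019) bound it by $O(t_{\rm hit})$. Kanade, Mallmann-Trenn, and Sauerwald (2019) prove the bound $O(t_{\rm meet}+\sqrt{t_{\rm mix}t_{\rm meet}}\log n)$, whose first term is unavoidable for the voter model. Theorem 1 removes that term by changing the protocol, at the cost of one logarithm and an error in the winning probabilities that can be made polynomially small. Their analysis also has to deal with rare trajectories that account for many meetings, the difficulty addressed by Lemma 2.

The closest use of repetition that we know of is by Chapuy and Perarnau (2023). They synchronise a uniformly random automaton in $O(\sqrt n\log n)$ steps by repeating a short word. Their word is selected with knowledge of the whole automaton. Here the graph is arbitrary and the agents choose independently.

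Iterating a fixed random map to exploit the birthday paradox goes back to Pollard (1975). Our anchors play the role of the distinguished points used in parallel collision search (van Oorschot and Wiener 1999). Birthday estimates for Markov chains appear in Kim et al. (2010), and Peres et al. (2017) study the time until the paths of two independent walks intersect. The last-meeting weights in Lemma 2 come from potential theory (see Benjamini, Pemantle, and Peres 1995). Lemma 3 uses a martingale approximation in the style of Kipnis and Varadhan (1986), and Lemma 4 is a birthday lower bound of the kind used in property testing (Goldreich and Ron 2002).

Memory of past contacts has been used in rumour spreading, where its purpose is to avoid repeating them (Elsässer and Sauerwald 2008). In opinion dynamics, speed-ups are known for rules that inspect colours. These include majority-type rules (Becchetti, Clementi, and Natale 2020), inertia (Stark, Tessone, and Schweitzer 2008) and adoption of the first repeated opinion (d'Amore et al. 2026). Such rules are not designed to preserve the voter model's winning probabilities. Our lower bounds apply neither to them nor to protocols that exchange additional messages.

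## 6 Conclusions and Future Work

Agents that copy independently from past states need linear time for fair consensus on regular graphs. Agents that also remember their choices can reach nearly fair consensus on any strongly connected graph in about the geometric mean of the mixing and meeting times. Up to logarithmic factors, no better bound in terms of these two times holds for anonymous copying protocols.

Several questions remain. Our protocols are exactly fair on vertex-transitive graphs, but we do not know whether a copying protocol can combine this speed with exact fairness on all graphs. Theorem 3 does not determine the optimum for each individual graph, and Table 1 leaves a polynomial gap for tori. Finally, our agents count rounds from a common start, and it would be useful to analyse a version in which each agent redraws its list at independent random times.
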